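# Sampling under Unknown Constraints in High Dimension: The Volume Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from a Gibbs law on an unknown closed $C^2$ manifold $M\subset\mathbb R^D$ of large dimension $d$ and reach at least $\tau$, given independent uniform points of $M$. Let $\mathcal V$ be the volume of $M$ divided by that of the $d$-sphere of radius $\tau$. Suppose that $M$ lies in a known ball of radius $\mathrm{poly}(d)\,\tau$ and that the potential is $O(\sqrt{d\log d}/\tau)$-Lipschitz. We prove that $\mathrm{poly}(d)\,\mathcal V\log(2\mathcal V)$ points give Wasserstein-2 error $O(\tau\sqrt{(\log d)/d})$, for every $D$.

For $d^3\le\mathcal V\le e^{\mathrm{poly}(d)}$ this is sharp in the worst case over $M$ and $D$. With $\mathcal V/(4\sqrt d)$ points the error is at least of order $\tau$, and no $\mathrm{poly}(d)$ multiple of $\mathcal V$ improves the order of our error. If also $\mathcal V\ge4^d$, Hausdorff reconstruction to the same accuracy needs $d^{\Omega(d)}\mathcal V$ points in the worst case. Accurate sampling is therefore possible long before reconstruction. The results concern the number of observations: our sampler is fitted by exhaustive search.

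## 1 Introduction

Many sampling problems come with a constraint that is known only through examples of feasible points. Banerjee and Bhattacharyya (2026) model the constraint as a compact $d$-dimensional manifold $M\subset\mathbb R^D$, and the examples as $N$ independent uniform points of $M$. Given a potential $g$, the task is to sample from

$$\pi_M(dy)\propto e^{-g(y)}\,\mathrm{Vol}_M(dy).\tag{Oracle Problem}$$

They reconstruct $M$ and penalize the distance to the reconstruction. Their Wasserstein error is the square root of the Hausdorff error, so accuracy $\varepsilon$ costs $\widetilde O(\varepsilon^{-d})$ observations. For the uniform target, Divol (2022) needs $\widetilde O(\varepsilon^{-d/2})$, which is optimal up to logarithms when $d$ is fixed and $\varepsilon\to0$.

A model with many variables and few equations has large $d$. At $d=100$, even the better rate charges a factor $2^{50}$ for each halving of the error. We ask how many observations are needed when $d$ is large, and whether sampling requires reconstruction.

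The unit sphere shows what one might hope for. A sample of subexponential size leaves a typical point at distance about $\sqrt2$ from every observation, so local reconstruction has nothing to work with. Yet $d+2$ points determine the sphere, if it is known to be one. The sphere also has the least volume among closed manifolds of reach one. A more complicated manifold has more volume, and so receives more observations at a given sampling intensity. We show that these extra observations always suffice to learn the extra complexity.

The relevant quantity is the volume $\mathcal V$ in units of the sphere. The table gives the worst-case number of observations for the uniform target. It assumes reach one, large $d$, $4^d\le\mathcal V\le e^{\mathrm{poly}(d)}$, and an enclosing radius that is a sufficiently large polynomial in $d$. Its constants depend on these polynomials.

| Target error | Sampling in $W_2$ | Hausdorff reconstruction |
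|---|---|---|
| $C\sqrt{(\log d)/d}\le\varepsilon\le c$ | $d^{\pm O(1)}\,\mathcal V$ | at least $(c/\varepsilon)^{d/2}\,\mathcal V$ |
| $e^{-d}\le\varepsilon\le d^{-2}$ | $\big(\Theta(1)/(d\varepsilon)\big)^{d/2}\,\mathcal V$ | at least $(c/\varepsilon)^{d/2}\,\mathcal V$ |

The first row is our main result. Within a polynomial window around $N=\mathcal V$, the error falls from at least a constant to $\sqrt{(\log d)/d}$. We prove the upper bound for Gibbs targets, and also for learning a nonuniform data distribution.

**Technical Developments:**

1. No local estimate of $M$ is available at this sample size. We instead write the uniform law as a mixture of images of the unit sphere under exponential maps at radius $\pi/2$. The nonlinear spherical harmonics of each map are controlled by its mean log-Jacobian $\ell$, through inequality (A.2). Such a piece can be described by $\mathrm{poly}(d)\,e^{\ell/2}$ vector coefficients.
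2. The Jacobian is too rough for a direct concentration argument. A transport inequality lets us condition each piece on the Jacobian being large, so that it spreads over volume $e^{\ell}/\mathrm{poly}(d)$. A random selection of pieces then has total size $\mathrm{poly}(d)\,\mathcal V$.
3. The potential may vary by much more than $\log d$ over $M$, and global rejection sampling then wastes too much data. We fit each unit band of the potential separately. Every relevant band receives enough observations for its own complexity.

## 2 Background and Related Literature

Manifold inference has mostly been studied for fixed $d$. The Hausdorff minimax rate is $(\log N/N)^{2/d}$ (Kim and Zhou, 2015; Aamari and Levrard, 2019). Distribution estimation on an unknown manifold is treated by Divol (2022), Tang and Yang (2023) and, for score-based models, Fu et al. (2026). Narayanan and Mitter (2010) and Fefferman et al. (2016) bound the sample complexity of fitting a manifold in mean square.

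In these upper bounds the accuracy is raised to a power that grows linearly with $d$. Theorem 1 has no such factor, and no factor $C^d$ beyond the normalized volume. We do not improve the rates for fixed $d$ as $N\to\infty$.

The sphere's minimality of volume, with its equality case, is treated by Iwen et al. (2022). Our inequality (A.2) can be read as a local quantitative counterpart. Bizeul and Klartag (2025) use low-degree approximation to learn Lipschitz functions under log-concave measures. Bai et al. (2018) and Chen et al. (2022) learn distributions that are assumed to come from structured generators. Here the existence of a small generator is deduced from reach and volume.

Several auxiliary ideas are borrowed. The random selection of pieces is a soft-covering argument in the manner of Wyner (1975). Dependence on $D$ is removed by a principal-component bound of the type in Shawe-Taylor et al. (2005). Candidate selection follows Yatracos (1985), with test functions for $W_2$ that also appear in arXiv:2612.27425. The lower bounds use the standard spherical eigenmaps (do Carmo and Wallach, 1971).

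## 3 Model and notation

From now on $c,C>0$ are **universal** constants that may change between lines. In particular, they do not depend on $d$ or $D$. The distance $W_2$ uses Euclidean cost, $d_H$ is Hausdorff distance, and $\nu f:=\int f\,d\nu$. We write $|\mathbb S^d|$ for the area of the unit $d$-sphere and $\sigma$ for the uniform law on $\mathbb S^{d-1}$.

The reach of $M$ is the supremum of the radii within which nearest points on $M$ are unique.

**Assumption 1 (Manifold and observations).** Let $2\le d<D$. The set $M\subset\mathbb R^D$ is a compact $d$-dimensional $C^2$ submanifold without boundary, of reach at least $\tau$. It need not be connected. The numbers $d,\tau$ are known. The observations $X_1,\dots,X_N$, with $N\ge2$, are independent with law $\mathrm{Unif}(M)$.

**Assumption 2 (Enclosure).** $M\subset K:=\overline B(0,R)$ for a known $R$.

**Assumption 3 (Potential).** The function $g$ is $G$-Lipschitz on $K$ and can be evaluated.

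The normalized volume measure and its total mass are

$$\mu:=\frac{\mathrm{Vol}_M}{\tau^d|\mathbb S^d|},\qquad \mathcal V_M:=\mu(M).$$

Necessarily $R\ge\tau$ and $\mathcal V_M\ge1$. We use the joint convexity of $W_2^2$ and, for laws on $K$, the coupling bound

$$W_2^2(\nu,\nu')\le4R^2\|\nu-\nu'\|_{\mathrm{TV}}.\tag{3.1}$$

We also use the following known facts.

- **(F1)** The reciprocal of the reach equals $\sup_{x\ne y\in M}2\operatorname{dist}(y-x,T_xM)/|y-x|^2$ (Federer, 1959, Theorem 4.18).
- **(F2)** A smooth closed manifold of reach at least $1$ has second fundamental form of operator norm at most $1$, sectional curvatures in $[-2,1]$, and injectivity radius at least $\pi$ (Aamari et al., 2019, Proposition A.1).
- **(F3)** On such a manifold, points with $|x-y|<2$ have geodesic distance at most $2\arcsin(|x-y|/2)$ (Boissonnat et al., 2019, Lemma 3).
- **(F4)** In its geodesic polar coordinates $(r,u)$, $0<r<\pi$, the metric lies between $dr^2+\sin^2r\,du^2$ and $dr^2+\frac12\sinh^2(\sqrt2r)\,du^2$. If the volume element is $\Theta(r,u)\,dr\,du$, then $\Theta(r,u)/\sin^{d-1}r$ is nondecreasing in $r$. These are the comparison theorems of Lee (2018, Chapter 11), applied with (F2).
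- **(F5)** With geodesic cost on $\mathbb S^{d-1}$, $W_2^2(\nu,\sigma)\le\frac2{d-1}\mathrm{KL}(\nu\|\sigma)$ (Mueller and Weissler, 1982; Otto and Villani, 2000).

**Polynomial mixtures.** Let $\mathcal P_k\subset L^2(\sigma)$ be the polynomials of degree at most $k$, and let $p_k:=\dim\mathcal P_k$. Then $k+1\le p_k\le\binom{d+k}{k}\le d^{2k}$. Spherical harmonics of degree $k$ have Laplace eigenvalue $\lambda_k:=k(k+d-2)$.

A *polynomial mixture* is a probability measure

$$\rho=\sum_i a_i(P_i)_\#\sigma,\qquad P_i\in\mathcal P_{k_i}\otimes\mathbb R^D,$$

with finitely many terms. Its *size* is $\sum_ip_{k_i}^2$.

## 4 Algorithm and Main Results

**Algorithm 1 (Sampler fitted by potential bands).** Set $\eta:=\tau^2/(4dR^2)$.

1. For each $i$, let $j=\lfloor g(X_i)\rfloor$. Put $X_i$ in group $j$ with probability $e^{j-g(X_i)}$, and otherwise discard it. Let $N_j$ be the size of group $j$.
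2. Apply the routine $\mathrm{Fit}_\eta$ below to group $j$, obtaining $\widehat\pi_j$.
3. Return the probability measure $\widehat\pi\propto\sum_jN_je^{-j}\widehat\pi_j$, or $\delta_0$ if all groups are empty.

**The fitting routine.** The input to $\mathrm{Fit}_\eta$ is $\eta\in(0,1/8]$ and a sample in $K$. Split the sample into two halves of $n$ points, dropping one point if necessary. If $n<3$ or

$$S:=\eta^4n/\log n$$

is less than $1$, return $\delta_0$.

Otherwise let $\mathcal F$ be the finite list of polynomial mixtures of size at most $S$ with the following properties, each pushed forward by the nearest-point projection onto $K$.

- The weights are multiples of $1/n$.
- Each $P_i$ takes values in a space $U_i$ spanned by $r_i:=\lceil p_{k_i}/\eta^2\rceil$ points of the first half, with repetitions allowed.
- Each $P_i$ belongs to a fixed $\eta R$-net of the $L^2(\sigma)$-ball of radius $2R$ in $\mathcal P_{k_i}\otimes U_i$. The net has at most $(5/\eta)^{p_{k_i}r_i}$ elements.

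For each pair of distinct candidates, fix an order $(\rho,\rho')$ and Kantorovich potentials $f,f'$ on $K$. Thus $f(x)+f'(y)\le|x-y|^2$ and $\rho f+\rho'f'=W_2^2(\rho,\rho')$. With $\nu_n$ the empirical law of the second half, put

$$\phi(z):=\max_{x\in K}\{f(x)-2|x-z|^2\},$$

$$T(\rho,\rho'):=\rho f-\nu_n\phi,\qquad T(\rho',\rho):=\rho'f'+\nu_n\phi,\qquad T(\rho,\rho):=0.$$

Return a candidate minimizing $\max_{\rho'}T(\rho,\rho')$. All choices are made measurably.

After fitting, a draw from $\widehat\pi$ is obtained by choosing a component, evaluating its polynomial at a uniform point of the sphere, and projecting onto $K$. No Markov chain is needed.

**Theorem 1 (Sampling at the volume threshold).** *Suppose Assumptions 1–3 hold, and put*

$$\Lambda:=\log\frac{dR}{\tau}+\frac{G^2\tau^2}{d}.$$

*If $N/\log N\ge e^{C\Lambda}\,\mathcal V_M$, the output of Algorithm 1 satisfies*

$$\mathbb E\,W_2^2(\widehat\pi,\pi_M)\le C\tau^2\,\frac{\Lambda}{d}.$$

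The algorithm uses neither $G$ nor $\mathcal V_M$. The proof has three steps.

1. **Decomposition.** Proposition 1 splits the volume measure into pieces whose polynomial complexity is bounded by their volume.
2. **Sparsification.** Lemma 1 retains few enough of these pieces.
3. **Fitting.** Proposition 2 shows that $\mathrm{Fit}_\eta$ competes with every mixture of the resulting size.

**Corollary 1 (Number of observations).** *Fix $a\ge1$. Suppose Assumptions 1–3 hold with $R\le d^a\tau$ and $G\tau\le a\sqrt{d\log d}$. There is a constant $C_a$, depending only on $a$, such that*

$$N\ge d^{C_a}\,\mathcal V_M\log(2\mathcal V_M)\quad\Longrightarrow\quad\mathbb E\,W_2(\widehat\pi,\pi_M)\le C_a\tau\sqrt{\frac{\log d}{d}}.$$

A similar bound holds for learning the law of nonuniform data. No smoothness or lower bound on the density is required.

**Theorem 2 (Unknown data law).** *Let $M$ be as in Assumptions 1 and 2, but let the observations have an arbitrary law $\nu$ on $M$. If $N/\log N\ge C(dR/\tau)^{12}\mathcal V_M$, the output $\widehat\nu$ of $\mathrm{Fit}_\eta$ with $\eta=\tau^2/(4dR^2)$ satisfies*

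$$\mathbb E\,W_2^2(\widehat\nu,\nu)\le C\tau^2\,\frac{\log d+\mathrm{KL}(\nu\|\mathrm{Unif}(M))}{d}.$$

For the uniform target we also treat much smaller errors.

**Theorem 3 (High accuracy).** *Suppose Assumptions 1 and 2 hold and $0<\varepsilon\le\tau/d^2$. If*

$$\frac N{\log N}\ge\Big(\frac{C\tau}{d\varepsilon}\Big)^{d/2}\Big(\frac R\varepsilon\Big)^{13}\mathcal V_M,$$

*the output of $\mathrm{Fit}_\eta$ with $\eta=\varepsilon^2/(8R^2)$ satisfies $\mathbb E\,W_2^2(\widehat\nu,\mathrm{Unif}(M))\le C\varepsilon^2$.*

In the rest of the paper we rescale so that $\tau=1$.

### 4.1 Approximation by polynomial mixtures

**Proposition 1 (Volume controls complexity).** *Let $M$ be as in Assumption 1. There are a finite measure $\xi$ on $M$ and, measurably in $x\in M$, laws $Q_x,Q_x'$ on $M$ and polynomials $P_x\in\mathcal P_{k(x)}\otimes\mathbb R^D$ such that:*

1. $\int Q_x\,\xi(dx)=\mu$.
2. *For every law $\nu$ on $M$,* $\;W_2^2\big(\nu,(P_x)_\#\sigma\big)\le C\big(\log d+\mathrm{KL}(\nu\|Q_x)\big)/d$.
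3. $Q_x'\le Cd\,Q_x$ *and* $Q_x'\le Cd^6\,p_{k(x)}^{-2}\,\mu$.

The last inequality says that a piece needing many coefficients is spread over a correspondingly large volume. Parts 2 and 3 give

$$W_2\big(Q_x',(P_x)_\#\sigma\big)\le C\sqrt{(\log d)/d}.\tag{4.1}$$

**Lemma 1 (Sparsification).** *Let $Q_x'$ be any measurable family of laws on $M\subset K$. Suppose that*

$$Q_x'\le B\,p_{k(x)}^{-2}\,\mu,\qquad W_2\big(Q_x',(P_x)_\#\sigma\big)\le\varepsilon,\qquad P_x\in\mathcal P_{k(x)}\otimes\mathbb R^D.$$

*Let $\nu'=\int Q_x'\,\alpha(dx)$ for a probability measure $\alpha$. If $\nu'(E)\ge1-\eta$ with $0<\eta\le1/8$, then some polynomial mixture $\rho$ of size at most $2B\mu(E)/\eta^2$ satisfies $W_2(\rho,\nu')\le\varepsilon+4R\sqrt\eta$.*

### 4.2 Accuracy of the fitting routine

**Proposition 2.** *Run $\mathrm{Fit}_\eta$ on independent points from any law $\nu$ on $K$, with $n\ge3$. For every polynomial mixture $\rho$ of size at most $S=\eta^4n/\log n$, the output satisfies*

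$$\mathbb E\,W_2^2(\widehat\nu,\nu)\le CW_2^2(\rho,\nu)+CR^2\eta.$$

## 5 Sharpness of the Threshold and of the Error

Consider the manifolds satisfying Assumptions 1 and 2 with $\tau=1$ and $\mathcal V_M\le\mathcal V$. Over this class, define the minimax risks

$$\mathsf W_N:=\sup_D\inf_{\widehat\pi}\sup_M\mathbb E\,W_2(\widehat\pi,\mathrm{Unif}(M)),\qquad \mathsf H_N:=\sup_D\inf_{\widehat M}\sup_M\mathbb E\,d_H(\widehat M,M).$$

The infima include randomized procedures.

**Theorem 4 (Lower bounds).** *Let $d\ge C$, $\mathcal V\ge d^3$ and $R\ge C\sqrt{\log\mathcal V}$. The following hold, even if the class is restricted to smooth connected manifolds.*

*(a) If $N\le\mathcal V/(4\sqrt d)$, then $\mathsf W_N\ge c$.*

*(b) If $1\le A\le c\sqrt d$ and $N\le d^A\mathcal V$, then $\mathsf W_N\ge\frac cA\sqrt{(\log d)/d}$.*

*(c) If $\mathcal V\ge4^d$, $0<\varepsilon\le c/d$ and $N\le(c/(d\varepsilon))^{d/2-1}\mathcal V$, then $\mathsf W_N\ge\varepsilon$.*

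*(d) If $\mathcal V\ge4^d$, then $\mathsf H_N\ge c\min\{1,(\mathcal V/N)^{2/d}\}$.*

For polynomial $R$, parts (a) and (b) match Corollary 1, including the logarithm in the error. Part (c) and Theorem 3 give the second row of the table in Section 1. The ambient dimension of the examples is $O(d+\log\mathcal V)$ in (a) and (d), and $d^{O(A)}+O(\log\mathcal V)$ in (b). In (c) it is at least exponential in $d$.

Part (d) is the usual bump argument with the dependence on $d$ tracked. The Hausdorff risk stays above a constant until $N=e^d\mathcal V$. Lowering it to $\sqrt{(\log d)/d}$ requires $N\ge(cd/\log d)^{d/4}\mathcal V$. Thus no analysis that needs a small Hausdorff error can prove Theorem 1.

The exponential dependence on $G^2/d$ is also necessary.

**Theorem 5 (Steep potentials).** *Let $C\sqrt d\le G\le d$ and $g(y)=-Gy_1$. There are two smooth closed hypersurfaces $M_\pm\subset\overline B(0,5)\subset\mathbb R^{d+1}$, each with two components, reach at least $1$ and $\mathcal V_{M_\pm}\le C$, with the following property. If $N\le ce^{cG^2/d}$, every procedure has $\mathbb E\,W_2(\widehat\pi,\pi_M)\ge c$ for at least one $M\in\{M_+,M_-\}$.*

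## 6 Example: A Gibbs law on a high-dimensional torus

Let $M=(\mathbb S^1)^d\subset\mathbb R^{2d}$. Fix $\beta\ge0$ and take the periodic rotor potential

$$g(x_1,\dots,x_d)=-\beta\sum_{i=1}^d\langle x_i,x_{i+1}\rangle,\qquad x_{d+1}=x_1.$$

Here $\tau=1$, $R=\sqrt d$, $G=2\beta\sqrt d$ and $\mathcal V_M=(2\pi)^d/|\mathbb S^d|$. Hence $\Lambda=\frac32\log d+4\beta^2$ and $\log\mathcal V_M=O(d\log d)$.

By Theorem 1, $\mathrm{poly}(d)\,\mathcal V_M$ observations give error $O(\sqrt{(\log d)/d})$ for all $d$ rotors jointly. The algorithm is not told that $M$ is a product. For $\beta>0$ the potential oscillates by order $d$, yet this costs no exponential factor.

Resampling the observations fails at the same sample size, already for $\beta=0$. A Euclidean ball of radius $h$ centred on $M$ has $\mu$-measure at most $(\pi h/2)^d$. So half of $M$ is at distance at least $\frac2\pi(\mathcal V_M/2N)^{1/d}$ from the cloud, and this distance tends to $2/\pi$.

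## 7 Conclusion

Under the hypotheses of Corollary 1 and Theorem 4, the worst-case number of observations needed for sampling is the normalized volume, up to polynomial factors. This holds for every accuracy between a small multiple of $\tau$ and a large multiple of $\tau\sqrt{(\log d)/d}$. The normalized volume can itself be exponential in $d$, and that cost cannot be avoided.

Two questions remain. The first is whether the threshold can be reached in time polynomial in $N$ and $D$. The second is the exact sample complexity for errors between $\tau/d^2$ and $\tau\sqrt{(\log d)/d}$.

## A Appendix

### A.1 Proof of Proposition 1

In Steps 1–3 we assume that $M$ is smooth. Identify $T_xM$ with $\mathbb R^d$ by a measurable orthonormal frame. Fix $x$ and define

$$\Phi(u):=\exp_x\big(\tfrac\pi2u\big),\qquad u\in\mathbb S^{d-1}.$$

By (F4), the singular values $s_1,\dots,s_{d-1}$ of $d\Phi$ lie in $[1,4]$. Put

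$$J(u):=\sum_i\log s_i(u)=\log\Theta(\pi/2,u),\qquad \ell:=\int J\,d\sigma.$$

**Step 1: $\Phi$ expands Euclidean distances.** We claim that

$$|\Phi(u)-\Phi(v)|\ge|u-v|.\tag{A.1}$$

We may assume that the left side is less than $2$. By (F3), a minimizing geodesic from $\Phi(u)$ to $\Phi(v)$ has length

$$t\le2\arcsin\big(|\Phi(u)-\Phi(v)|/2\big)<\pi.$$

Each of its points is at distance less than $\pi/2$ from an endpoint, and hence less than $\pi$ from $x$. The geodesic therefore stays in the polar chart at $x$.

In this chart the metric dominates the round metric, for which the endpoints are the equatorial points $u$ and $v$. Thus $t\ge2\arcsin(|u-v|/2)$, which proves (A.1).

**Step 2: polynomial approximation.** On $[1,4]$ we have $s^2\le1+11\log s$, by convexity in $\log s$. Expand $\Phi=\sum_j\Phi_j$ in spherical harmonics, with norms taken in $L^2(\sigma;\mathbb R^D)$. Then

$$\sum_{j\ge1}\lambda_j\|\Phi_j\|^2=\int\sum_is_i^2\,d\sigma\le d-1+11\ell.$$

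By (A.1),

$$\sum_{j\ge1}\|\Phi_j\|^2=\frac12\iint|\Phi(u)-\Phi(v)|^2\,\sigma(du)\sigma(dv)\ge1.$$

Since $\lambda_1=d-1$, subtraction removes the term of order $d$:

$$\sum_{j\ge2}(\lambda_j-\lambda_1)\|\Phi_j\|^2\le11\ell.\tag{A.2}$$

Choose $k=k(x):=1+\lfloor\ell/(4\log d)\rfloor$ and $P_x:=\sum_{j\le k}\Phi_j$. As $\lambda_{k+1}-\lambda_1=k(k+d)$, we obtain

$$\|\Phi-P_x\|^2\le\frac{11\ell}{kd}\le\frac{44\log d}{d},\qquad p_k^2\le d^{4k}\le d^4e^{\ell}.\tag{A.3}$$

**Step 3: the kernels.** Let $Q_x$ be the law of $\exp_x(ru)$, where $u\sim\sigma$ and $r$ is independent and uniform on $[\pi/2,\pi/2+1/d]$. The geodesic flow preserves Liouville measure, so part 1 holds with $\xi=\mu$.

Let $\nu\ll Q_x$, and let $\bar\nu$ be the law under $\nu$ of the polar coordinate $u$. Then $\mathrm{KL}(\bar\nu\|\sigma)\le\mathrm{KL}(\nu\|Q_x)$ and $W_2(\nu,\Phi_\#\bar\nu)\le1/d$. The map $\Phi$ is $4$-Lipschitz for geodesic distance. Hence (F5) and (A.3) give

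$$W_2\big(\nu,(P_x)_\#\sigma\big)\le\frac1d+4\sqrt{\frac{2\,\mathrm{KL}(\nu\|Q_x)}{d-1}}+\sqrt{\frac{44\log d}{d}}.$$

This proves part 2.

Let $\Omega:=\{u:J(u)\ge\ell-1\}$. Since $0\le J\le(d-1)\log4$, we have $J\le\ell-1+2d\,\mathbf 1_\Omega$. Integrating gives $\sigma(\Omega)\ge1/(2d)$. Define $Q_x'$ as $Q_x$ conditioned on $u\in\Omega$, so that $Q_x'\le2dQ_x$.

In our range of $r$, (F4) gives $\Theta(r,u)\ge e^{J(u)}\cos^{d-1}(1/d)\ge e^{J(u)}/2$. Also $|\mathbb S^d|\le2|\mathbb S^{d-1}|$. On the support of $Q_x$ we therefore have

$$\frac{dQ_x}{d\mu}=\frac{d\,|\mathbb S^d|}{|\mathbb S^{d-1}|\,\Theta(r,u)}\le4d\,e^{-J(u)}.$$

It follows that $Q_x'\le8e\,d^2e^{-\ell}\mu\le8e\,d^6p_k^{-2}\mu$, which is part 3.

**Step 4: $C^2$ manifolds.** The inclusion of $M$ is a $C^2$ limit of embeddings with smooth images (Hirsch, 1976, Chapter 2). Consider the ratios in (F1) along any sequence of pairs on these images, and pass to a convergent subsequence. If the limit points differ, the ratios converge to a ratio for $M$. If they coincide, Taylor's formula shows that every limit is a normal curvature of $M$. Both are at most $1$, so the lower limit of the reaches is at least $1$.

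After a dilation tending to the identity, we obtain an embedding $\iota$ whose image is smooth and has reach at least $1$. We can require $|\iota(y)-y|\le1/d$ and a Jacobian in $[1/2,2]$.

Pull the kernels of $\iota(M)$ back to $M$. This gives $\int\widetilde Q_x\,\widetilde\xi(dx)=\widetilde\mu$, where $\mu=w\widetilde\mu$ and $1/2\le w\le2$. Set

$$Q_x:=\frac{w\,\widetilde Q_x}{\widetilde Q_xw},\qquad \xi(dx):=(\widetilde Q_xw)\,\widetilde\xi(dx),$$

and keep $P_x$ and the pulled-back $Q_x'$. Part 1 holds exactly. Since $1/4\le dQ_x/d\widetilde Q_x\le4$, parts 2 and 3 hold with larger constants. ∎

### A.2 Proof of Lemma 1

Write $p(x)=p_{k(x)}$, $q_x=dQ_x'/d\mu$ and $f=d\nu'/d\mu$. Put $t:=B\mu(E)/\eta^2$. Draw a Poisson process $(x_i)$ with the finite intensity $t\,p(x)^{-2}\alpha(dx)$, and let

$$\widetilde f:=\frac1t\sum_ip(x_i)^2q_{x_i}.$$

Then $\mathbb E\widetilde f=f$, and pointwise

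$$\operatorname{Var}\widetilde f=\frac1t\int p(x)^2q_x^2\,\alpha(dx)\le\frac{Bf}{t}.$$

Use Cauchy–Schwarz on $E$, and $|\widetilde f-f|\le\widetilde f+f$ off $E$. This gives

$$\mathbb E\int|\widetilde f-f|\,d\mu\le\sqrt{B\mu(E)/t}+2\eta=3\eta.$$

Fix a realization for which the integral is at most $3\eta$. Its mass $a=\int\widetilde f\,d\mu$ satisfies $|a-1|\le3\eta$. Hence $\sum_ip(x_i)^2=ta\le2t$.

The law $\widetilde f\mu/a$ is within $3\eta$ of $\nu'$ in total variation, and so within $4R\sqrt\eta$ in $W_2$ by (3.1). Replacing each $Q'_{x_i}$ by $(P_{x_i})_\#\sigma$ costs at most $\varepsilon$ more. ∎

### A.3 Proof of Proposition 2

**Step 1: a good candidate exists.** Write $\rho=\sum_ia_i(P_i)_\#\sigma$ and $p_i=p_{k_i}$. An optimal coupling gives $\nu=\sum_ia_i\nu_i$ with

$$\sum_ia_ie_i^2\le W_2^2(\rho,\nu),\qquad e_i:=W_2\big(\nu_i,(P_i)_\#\sigma\big).$$

Generate each point of the first half by drawing a label $i$ and then a point from $\nu_i$. Call $i$ *seen* if it occurs at least $r_i$ times. We have $\mathbb E(1+\mathrm{Bin}(n,a))^{-1}\le1/(na)$. By Markov's inequality, the expected total weight of unseen labels is at most $\sum_ir_i/n\le2\eta^2$.

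Condition on the labels and fix a seen $i$. Let $U_i$ be the span of its first $r_i$ points, and $\widehat\Sigma$ their empirical second-moment matrix. With $\Sigma=\int yy^\top\nu_i(dy)$, we have $\mathbb E\|\widehat\Sigma-\Sigma\|_F\le R^2/\sqrt{r_i}$.

Let $\Pi$ project onto the span of the range of $P_i$, so that its rank is at most $p_i$. Let $\widehat\Pi$ maximize $\operatorname{tr}(\widehat\Pi\widehat\Sigma)$ among orthogonal projections of rank at most $p_i$. Its range can be taken in $U_i$. Then

$$\int\operatorname{dist}(y,U_i)^2\,\nu_i(dy)\le\operatorname{tr}\big((I-\Pi)\Sigma\big)+\operatorname{tr}\big((\Pi-\widehat\Pi)(\Sigma-\widehat\Sigma)\big)\le e_i^2+\sqrt{2p_i}\,\|\Sigma-\widehat\Sigma\|_F.$$

The orthogonal projection $\widetilde P_i$ of $P_i$ onto $U_i$ therefore satisfies

$$\mathbb E\,W_2^2\big(\nu_i,(\widetilde P_i)_\#\sigma\big)\le4e_i^2+3R^2\eta.$$

If $\|\widetilde P_i\|>2R$, this distance exceeds $R$, and replacing $\widetilde P_i$ by $0$ decreases it. For unseen labels use $\widetilde P_i=0$ and any $U_i$.

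Now round each polynomial to its net, project onto $K$, and round the weights. Projection onto $K$ does not increase the distance to $\nu_i$. Rounding the weights costs at most $S/n\le\eta$ in total variation. Thus

$$\mathbb E\min_{\rho'\in\mathcal F}W_2^2(\rho',\nu)\le CW_2^2(\rho,\nu)+CR^2\eta.\tag{A.4}$$

**Step 2: counting.** Since $S\ge1$, we have $n\ge\eta^{-4}\ge5/\eta$. The number of components, their degrees and their weights can be chosen in at most $S(n+1)^{2S}$ ways. Given these, the spanning points and net elements can be chosen in at most $\prod_in^{r_i+p_ir_i}$ ways. As $\sum_ip_ir_i\le2S/\eta^2$,

$$\log(2|\mathcal F|)\le CS\eta^{-2}\log n=C\eta^2n.$$

**Step 3: selection.** Each test function $\phi$ has oscillation at most $8R^2$ on $K$. Let $\Delta$ be the maximum of $|\nu_n\phi-\nu\phi|$ over all pairs. Conditionally on the first half, Hoeffding's inequality and Step 2 give $\mathbb E\Delta\le CR^2\eta$.

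The definition of $\phi$ and the inequality $|x-y|^2\le2|x-z|^2+2|z-y|^2$ imply

$$f(x)-\phi(z)\le2|x-z|^2,\qquad f'(y)+\phi(z)\le2|y-z|^2.$$

Integrating against optimal couplings gives $T(\rho_1,\rho_2)\le2W_2^2(\rho_1,\nu)+\Delta$ for all $\rho_1,\rho_2\in\mathcal F$. Also $T(\rho_1,\rho_2)+T(\rho_2,\rho_1)=W_2^2(\rho_1,\rho_2)$.

Let $\rho_*$ be the candidate closest to $\nu$. The choice of $\widehat\nu$ yields

$$W_2^2(\widehat\nu,\rho_*)\le2\max_{\rho'}T(\rho_*,\rho')\le4W_2^2(\rho_*,\nu)+2\Delta.$$

The triangle inequality and (A.4) finish the proof. ∎

### A.4 Proof of Theorem 1 and Corollary 1

Since $\Lambda\ge\log2$, any fixed power of $d$, $R$ or $1/\eta$ is at most $e^{C\Lambda}$. The same holds for the number $L\le2GR+2$ of values of $\lfloor g\rfloor$ on $K$. Write $\pi_M=e^{-g}\mu/Z$.

**Step 1: the potential concentrates on each piece.** Apply part 2 of Proposition 1 to $\nu$ and to $Q_x$. Since $g$ is $G$-Lipschitz,

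$$|\nu g-Q_xg|\le CG\sqrt{\big(\log d+\mathrm{KL}(\nu\|Q_x)\big)/d}.$$

For $|t|\le2$, Jensen's inequality and the Gibbs variational principle give

$$0\le\log Q_xe^{t(g-Q_xg)}\le\sup_{z\ge0}\Big\{CG\sqrt{(\log d+z)/d}-z\Big\}\le C\Lambda.\tag{A.5}$$

Let $\pi_x\propto e^{-g}Q_x$ and $\alpha(dx)=(Q_xe^{-g})\,\xi(dx)/Z$, so that $\pi_M=\int\pi_x\,\alpha(dx)$. Jensen's inequality and (A.5) give

$$\mathrm{KL}(\pi_x\|Q_x)\le\log\frac{Q_xe^{-2g}}{(Q_xe^{-g})^2}\le C\Lambda.$$

**Step 2: approximating the bands.** Draw $x\sim\alpha$. Given $x$, draw $Y\sim\pi_x$ and $Y'\sim Q_x'$ independently. Put $I=\lfloor g(Y)\rfloor$ and $w_j=\mathbb P(I=j)$, and ignore indices with $w_j=0$.

Let $\pi_j$ and $\pi_j'$ be the laws of $Y$ and $Y'$ given $I=j$. Then $\pi_M=\sum_jw_j\pi_j$, and each $\pi_j'$ is a mixture of the $Q_x'$. The conditional entropy of $I$ given $x$ is at most $\log L$, so

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y\mid x,I)\,\|\,Q_x\big)\le\mathbb E\,\mathrm{KL}(\pi_x\|Q_x)+\log L\le C\Lambda.$$

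Part 2 of Proposition 1, (4.1) and convexity now give

$$\sum_jw_jW_2^2(\pi_j,\pi_j')\le C\Lambda/d.\tag{A.6}$$

By (A.5) and $Q_x'\le CdQ_x$,

$$\mathbb E\,e^{g(Y')-g(Y)}=\int(Q_x'e^{g})\,\frac{Q_xe^{-2g}}{Q_xe^{-g}}\,\alpha(dx)\le e^{C\Lambda}.$$

Markov's inequality provides $s\le C\Lambda$ with $\mathbb P(g(Y')>I+s)\le\eta^2/L$.

Call $j$ *heavy* if $w_j\ge\eta/L$. The other indices have total weight at most $\eta$. For heavy $j$, the set $E_j=\{y\in M:g(y)\le j+s\}$ satisfies

$$\pi_j'(E_j)\ge1-\eta,\qquad \mu(E_j)\le e^{j+s}Z.$$

An observation enters group $j$ with probability $q_j=e^jZw_j/\mathcal V_M$. Hence $\mu(E_j)\le e^{C\Lambda}\mathcal V_Mq_j$. Lemma 1 and (4.1) give a mixture $\rho_j$, of size $S_j$, with

$$1\le S_j\le e^{C\Lambda}\mathcal V_Mq_j,\qquad W_2^2(\rho_j,\pi_j')\le C(\log d)/d.\tag{A.7}$$

**Step 3: fitting the bands.** Take the constant in the sample-size hypothesis large enough. Then (A.7) gives $Nq_j\ge8\eta^{-4}S_j\log N$ for every heavy $j$.

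By Chebyshev's inequality, $N_j\ge Nq_j/2$ with probability at least $1-\eta$. On that event the size limit in $\mathrm{Fit}_\eta$ is at least $S_j$. Given $N_j$, the points of group $j$ are independent with law $\pi_j$. Proposition 2 therefore gives

$$\mathbb E\,W_2^2(\widehat\pi_j,\pi_j)\le CW_2^2(\rho_j,\pi_j)+CR^2\eta.$$

For the other indices use the bound $4R^2$. By (A.6), (A.7) and $R^2\eta=1/(4d)$,

$$\sum_jw_j\,\mathbb E\,W_2^2(\widehat\pi_j,\pi_j)\le C\Lambda/d.\tag{A.8}$$

**Step 4: the weights.** The algorithm's weights $\widehat w_j$ are obtained by normalizing $v_j:=w_jN_j/(Nq_j)$. If all groups are empty, we may take $\widehat w=w$. In either case $\sum_j|\widehat w_j-w_j|\le2\sum_j|v_j-w_j|$.

We always have $\mathbb E|v_j-w_j|\le2w_j$. For heavy $j$ we also have $\mathbb E|v_j-w_j|\le w_j/\sqrt{Nq_j}\le\eta w_j$. So $\mathbb E\sum_j|\widehat w_j-w_j|\le6\eta$. Together with (3.1), (A.8) and convexity, this proves Theorem 1.

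Under the hypotheses of Corollary 1, $\Lambda\le(1+a+a^2)\log d$. The stated lower bound on $N$ then implies the hypothesis of Theorem 1 when $C_a$ is large. ∎

### A.5 Proof of Theorem 2

We may assume that the relative entropy is finite. Let $f=d\nu/d\mu$ and disintegrate

$$f(y)\,Q_x(dy)\,\xi(dx)=\nu_x(dy)\,\alpha(dx).$$

This joint law has density $\mathcal V_Mf(y)$ with respect to the probability measure $Q_x(dy)\xi(dx)/\mathcal V_M$. The chain rule gives

$$\int\mathrm{KL}(\nu_x\|Q_x)\,\alpha(dx)\le\mathrm{KL}(\nu\|\mathrm{Unif}(M)).$$

By Proposition 1, (4.1) and convexity, $\nu'=\int Q_x'\,\alpha(dx)$ satisfies

$$W_2^2(\nu,\nu')\le C\big(\log d+\mathrm{KL}(\nu\|\mathrm{Unif}(M))\big)/d.$$

Lemma 1 with $E=M$ approximates $\nu'$ within $C\sqrt{(\log d)/d}$ by a mixture of size at most $Cd^6\mathcal V_M/\eta^2$. Proposition 2 applies once $N/\log N\ge Cd^6\eta^{-6}\mathcal V_M$, which is the hypothesis. ∎

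### A.6 Proof of Theorem 3

We approximate $\mathrm{Unif}(M)$ within $C\varepsilon$ by a small mixture. Under the smoothing in Step 4 of Section A.1, the volumes and uniform laws converge. So we may assume that $M$ is smooth.

Fix $x$, and let $\Psi(v)$ and $\Psi^\perp(v)$ be the tangential and normal parts of $\exp_x(v)-x$. For $|v|\le1$, the Jacobi equation and (F2) show that $d\exp_x(v)$ differs from parallel transport by at most $C|v|^2$ in operator norm.

A unit parallel field along a unit-speed geodesic has an ambient derivative that is normal to $M$ and has norm at most $1$. The field therefore moves by at most $t$ in time $t$. Since this holds for every parallel field, the component of that derivative in $T_xM$ is at most $t$. Consequently

$$\|d\Psi(v)-I\|\le C|v|^2,\qquad\|d\Psi^\perp(v)\|\le C|v|.$$

Thus $F=\Psi^\perp\circ\Psi^{-1}$ is defined on a ball of universal radius, on which $\|dF(w)\|\le C|w|\le1$. Its graph is a piece of $M$, so (F2) gives $\|d^2F\|\le C$.

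Let $h=c\sqrt{d\varepsilon}\le c/\sqrt d$, and write

$$\exp_x(hu)=x+hu+F(hu)+\mathcal E(u),\qquad u\in\mathbb S^{d-1}.$$

The preceding bounds give $\|d\mathcal E\|\le Ch^3$. They also show that the spherical Laplacian of $F(hu)$ has norm at most $Cdh^2$. Since $\lambda_{d+1}\ge d^2$, truncating the harmonic expansion at degree $d$ has $L^2(\sigma)$ error at most

$$\frac{Cdh^2}{d^2}+\frac{C\sqrt d\,h^3}{d}\le C\varepsilon.$$

Let $Q_x'$ be the law of $\exp_x(ru)$, with $u\sim\sigma$ and $r$ uniform on $[h,h+\varepsilon]$. These laws average to $\mathrm{Unif}(M)$ by Liouville's theorem. By (F4), $Q_x'\le\varepsilon^{-1}(2/h)^d\mu$.

Since $p_d\le4^d$, Lemma 1 applies with $E=M$ and $B=\varepsilon^{-1}(32/h)^d$. Proposition 2 then applies once $N/\log N\ge CB\eta^{-6}\mathcal V_M$. This follows from the hypothesis. ∎

### A.7 Proof of Theorem 4

We first record two constructions.

**Lemma 2 (Graphs).** *Let $M_0$ be smooth and closed, with reach at least $1+\delta$, where $0<\delta\le1$. Suppose that a smooth vector-valued map $F$ on $M_0$, and its first two derivatives along unit-speed geodesics, are bounded by $\beta=\sqrt\delta/7$. Then $F$ is $1$-Lipschitz for Euclidean distance, and its graph has reach at least $1$.*

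*Proof.* Let $w$ be the projection of $y-x$ onto $T_xM_0$. We claim that

$$|F(y)-F(x)-dF_xw|\le3\beta|y-x|^2.$$

This is immediate if $|y-x|\ge1$. Otherwise (F3) joins the points by a geodesic $\gamma$ of length $t\le\frac\pi3|y-x|$. Taylor's formula for $\gamma$ and for $F\circ\gamma$ bounds the left side by $\beta t^2$. The same two cases give the Lipschitz bound.

Subtract the tangent vector $(w,dF_xw)$ from the chord of the graph. By (F1), the remainder has squared norm at most

$$\tfrac14\big((1+\delta)^{-2}+36\beta^2\big)|y-x|^4\le\tfrac14|y-x|^4.$$

Applying (F1) to the graph finishes the proof. ∎

**Lemma 3 (Long curves).** *For each $m\ge20\pi$ there is a smooth closed curve $\Gamma_m$ of length $m$ and reach at least $2$. It lies in a ball of radius $C\sqrt{\log m}$, in dimension at most $C\log m$.*

*Proof.* The curve $t\mapsto(e^{i2^{-j}t})_{0\le j\le J}$ has period $2^{J+1}\pi$, constant speed in $[1,2/\sqrt3]$ and acceleration at most $2$. Consider two points with parameter difference $t\in(0,2^J\pi]$.

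If $t\le\pi$, the chord has length at least $2t/\pi$ and normal part at most $t^2$. If $t>\pi$, some $2^{-j}t$ lies in $(\pi/2,\pi]$, so the chord has length at least $\sqrt2$. By (F1) the reach is at least $1/5$. A choice of $J$ and a dilation by a factor in $[10,30]$ give length $m$. ∎

**Step 1: a random family of graphs.** Let $n_k$ be the dimension of the spherical harmonics of degree $k$. Then $n_0=1$, and for $k\ge2$,

$$n_k\ge\binom{k+d-2}{k}\ge\max\big\{(d/k)^k,\ (k/d)^{d-2}\big\}.$$

Let $Y:\mathbb S^{d-1}\to\mathbb R^{n_k}$ list an orthonormal basis of these harmonics, divided by $\sqrt{n_k}$. Then $|Y|=1$ and $\int YY^\top d\sigma=I/n_k$.

The addition formula gives $\langle Y(u),Y(v)\rangle=P(\langle u,v\rangle)$, where $P(1)=1$ and

$$(1-t^2)P''-(d-1)tP'+\lambda_kP=0.$$

Evaluating this equation and its derivative at $1$ gives $P'(1)=b:=\lambda_k/(d-1)$ and $P''(1)\le b^2$. Along great circles we therefore have $|Y'|^2=b$ and $|Y''|^2=P'(1)+3P''(1)\le b+3b^2$.

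Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. For an integer $m\ge20\pi$, parametrize $\Gamma_m$ by arclength $s\in[0,m)$. Given orthogonal matrices $O=(O_0,\dots,O_{m-1})$ on $\mathbb R^{n_k}$, let $M_O$ be the graph over $\Gamma_m\times r\mathbb S^{d-1}$ of

$$F_O(s,ru)=a\,\psi(s-i)\,O_iY(u),\qquad i\le s<i+1.$$

We use two choices of parameters, with a small universal $c_1$.

- Take $r=1+\delta$ and $a=c_1\sqrt\delta/(1+b)$, where $0<\delta\le1$. The reach of a product is the smaller of the two reaches, so Lemma 2 applies.
- Take $k=0$, $r=1$ and $a=c_1$. Now $M_O$ is the product of the unit sphere with a graph over $\Gamma_m$, and Lemma 2 applies to that graph.

In both cases $M_O$ has reach at least $1$ and $F_O$ is $1$-Lipschitz. The volume element is

$$(1+a^2\psi'^2)^{1/2}\,(r^2+ba^2\psi^2)^{(d-1)/2}\,ds\,du,$$

and its first factor is at most $2$. It does not depend on $O$.

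Under the uniform law, $s$ and $u$ are therefore independent, with $u\sim\sigma$. The $m$ cells $[i,i+1)$ are equally likely, and within each cell $\psi=1$ with probability at least $1/4$. Since $|\mathbb S^{d-1}|\le\frac12\sqrt d\,|\mathbb S^d|$,

$$\mathcal V_{M_O}\le m\sqrt d\,(r^2+ba^2)^{(d-1)/2}.\tag{A.9}$$

We will always have $m\le\mathcal V$, so $M_O$ lies in a ball of radius $C\sqrt{\log\mathcal V}$.

**Step 2: reflecting the unobserved directions.** Draw the $O_i$ independently from Haar measure. The coordinates $(s_l,u_l)$ of the observations are independent of $O$.

Let $U_i$ be the span of the vectors $Y(u_l)$ observed in cell $i$, with orthogonal projection $\Pi_i$. Put $O_i'=O_i(2\Pi_i-I)$. Given the coordinates, $O'$ has the same law as $O$ and produces identical observations. The average risk of any procedure is therefore at least

$$\tfrac12\,\mathbb E\,W_2\big(\mathrm{Unif}(M_O),\mathrm{Unif}(M_{O'})\big).$$

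Because $F_{O'}$ is $1$-Lipschitz, the distance from a point of $M_O$ to $M_{O'}$ is at least

$$|F_O-F_{O'}|/\sqrt2\ \ge\ a\psi\,|(I-\Pi_i)Y(u)|^2.$$

The last squared norm has $\sigma$-mean $1-\dim U_i/n_k$, and $\mathbb E\dim U_i\le N/m$. Thus, provided the right side of (A.9) is at most $\mathcal V$,

$$N\le mn_k/2\quad\Longrightarrow\quad\mathsf W_N\ge a/16.\tag{A.10}$$

**Step 3: parts (a)–(c).** For (a), take $k=0$, $r=1$ and $m=\lfloor\mathcal V/\sqrt d\rfloor$ in (A.10).

For (b), take $\delta=(\log d)/d$ and $k=\lceil2A+6\rceil\le\sqrt d$. Then $b\le2k$ and $n_k\ge d^{A+3}$. Since $r^2+ba^2\le e^{3\delta}$, (A.9) allows $m=\lfloor\mathcal V/d^2\rfloor$. So (A.10) applies, and $a\ge c\sqrt\delta/A$.

For (c), take $\delta=1$ and $k=\lfloor c_2\sqrt{d/\varepsilon}\rfloor$, with $c_2$ small. The restriction on $\varepsilon$ ensures $k\ge d$. Hence $b\le4k^2/d$ and $a/16\ge\varepsilon$. Since $r^2+ba^2\le5$, (A.9) allows $m=\lfloor\mathcal V/3^d\rfloor$. Finally,

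$$mn_k/2\ge\tfrac14\,3^{-d}(k/d)^{d-2}\,\mathcal V\ge\big(c/(d\varepsilon)\big)^{d/2-1}\mathcal V.$$

**Step 4: part (d).** Choose a real $m$ so that $M_0=\Gamma_m\times2\mathbb S^{d-1}$ has normalized volume $\mathcal V/2$. Fix $y_0\in M_0$ and set $h=\frac1{10}\min\{1,(\mathcal V/N)^{1/d}\}$.

Let $\chi$ be a fixed smooth function with $\chi(0)=1$ that vanishes on $[1,\infty)$. Let $M_1$ be the graph over $M_0$ of $ch^2\chi(|y-y_0|^2/h^2)$. It has reach at least $1$ by Lemma 2, and $d_H(M_0\times\{0\},M_1)\ge ch^2$.

The modified part of $M_0$ lies in a geodesic ball of radius $\pi h/3$. Since $M_0$ has nonnegative curvature, this ball has normalized volume at most $(\pi h/3)^d$. The graph Jacobian is at most $2$, so the modified part of $M_1$ has normalized volume at most $(2h)^d$.

It follows that $\mathcal V_{M_1}\le\mathcal V$, and that the two sample laws differ by at most $2N(2h)^d/\mathcal V\le1/2$ in total variation. Le Cam's two-point bound gives $\mathsf H_N\ge ch^2$. ∎

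### A.8 Proof of Theorem 5

Smooth the function $t\mapsto\max\{1/d,\,16t/G\}$ with an even mollifier of half-width $G/(32d)$, and call the result $\varphi$. It is convex. It equals $1/d$ for $t\le G/(32d)$ and $16t/G$ for $t\ge G/(8d)$. Moreover $0\le\varphi-t\varphi'\le1/d$ and $\int\varphi''=16/G$.

On $\mathbb S^d$, the function $\varphi(u_1)$ is the support function of the convex hull of the balls with centres $\varphi'(t)e_1$ and radii $\varphi(t)-t\varphi'(t)$. Let $\Sigma_1$ be the boundary of the sum of this body and the unit ball. It is convex and a unit ball rolls inside it, so its reach is at least $1$.

At the point with normal $u$, put $t=u_1$. The principal radii of $\Sigma_1$ are $1+\varphi-t\varphi'$, with multiplicity $d-1$, and $1+\varphi-t\varphi'+(1-t^2)\varphi''$. Hence $\Sigma_1$ is smooth, with area element at most $e(2+\varphi'')\,du$.

Let $\Sigma_0=(1+1/d)\mathbb S^d$. The two surfaces coincide where $t\le G/(32d)$. Under the uniform law on $\mathbb S^d$, the density of $t$ is comparable to $\sqrt d\,(1-t^2)^{(d-2)/2}$. The remaining part of either surface therefore has normalized volume at most

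$$C\sqrt d\int_{G/(32d)}^1(2+\varphi'')\,e^{-(d-2)t^2/2}\,dt\le Ce^{-cG^2/d}.\tag{A.11}$$

Next we compare the Gibbs masses. Put $z=\int_{\mathbb S^d}e^{Gu_1}du$. Integrating only over $G/(4d)\le t\le G/(2d)$ gives

$$z/|\mathbb S^d|\ge c\,Gd^{-1/2}e^{G^2/(8d)}\ge2e^{G^2/(8d)}.$$

So the cap $\{u_1\ge G/(8d)\}$ carries at least half of $z$. The surface $\Sigma_1$ contains this cap translated by $16e_1/G$. Thus

$$\int_{\Sigma_1}e^{Gy_1}\ge\tfrac12e^{16}z,\qquad\int_{\Sigma_0}e^{Gy_1}\le e^2z.$$

Define $M_\pm=(\Sigma_1\pm3e_2)\cup(\Sigma_0\mp3e_2)$. The components are at distance at least $3$, so both manifolds have reach at least $1$. They lie in $\overline B(0,5)$ and have the same normalized volume, which is at most $C$.

The two Gibbs laws put more than $3/4$ of their mass on opposite sides of the slab $|y_2|<3/2$. Hence $W_2(\pi_{M_+},\pi_{M_-})\ge c$. By (A.11), the two sample laws differ by at most $CNe^{-cG^2/d}$ in total variation. Le Cam's two-point bound finishes the proof. ∎

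## References

- E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo and L. Wasserman (2019). Estimating the reach of a manifold. *Electron. J. Stat.* 13.
- E. Aamari and C. Levrard (2019). Nonasymptotic rates for manifold, tangent space and curvature estimation. *Ann. Statist.* 47.
- Y. Bai, T. Ma and A. Risteski (2018). Approximability of discriminators implies diversity in GANs. arXiv:1806.10586.
- I. Banerjee and R. Bhattacharyya (2026). Low dimensional sampling under reconstructed constraints. arXiv:2609.14837.
- P. Bizeul and B. Klartag (2025). Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355.
- J.-D. Boissonnat, A. Lieutier and M. Wintraecken (2019). The reach, metric distortion, geodesic convexity and the variation of tangent spaces. *J. Appl. Comput. Topol.* 3.
- S. Chen, J. Li, Y. Li and A. R. Zhang (2022). Learning polynomial transformations. arXiv:2204.04209.
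- V. Divol (2022). Measure estimation on manifolds: an optimal transport approach. *Probab. Theory Related Fields* 183.
- M. do Carmo and N. Wallach (1971). Minimal immersions of spheres into spheres. *Ann. of Math.* 93.
- H. Federer (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93.
- C. Fefferman, S. Mitter and H. Narayanan (2016). Testing the manifold hypothesis. *J. Amer. Math. Soc.* 29.
- G. Fu, T. Suzuki, W. S. Lee and A. Nitanda (2026). Intrinsic Wasserstein rates for score-based generative models on smooth manifolds. arXiv:2605.15822.
- M. Hirsch (1976). *Differential Topology*. Springer.
- M. Iwen, B. Schmidt and A. Tavakoli (2022). Characterizing unit spheres in Euclidean spaces via reach and volume. arXiv:2202.06161.
- A. K. H. Kim and H. H. Zhou (2015). Tight minimax rates for manifold estimation under Hausdorff loss. *Electron. J. Stat.* 9.
- *Learning a distribution can be exponentially easier than learning its score* (2026). arXiv:2612.27425.
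- J. M. Lee (2018). *Introduction to Riemannian Manifolds*, 2nd ed. Springer.
- C. Mueller and F. Weissler (1982). Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere. *J. Funct. Anal.* 48.
- H. Narayanan and S. Mitter (2010). Sample complexity of testing the manifold hypothesis. *NeurIPS* 23.
- F. Otto and C. Villani (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- J. Shawe-Taylor, C. Williams, N. Cristianini and J. Kandola (2005). On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA. *IEEE Trans. Inform. Theory* 51.
- R. Tang and Y. Yang (2023). Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. *Ann. Statist.* 51.
- A. Wyner (1975). The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21.
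- Y. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.
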